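# A SHORT PROOF OF THE CLASSIFICATION OF CUTS IN THE RANK-TWO RELAXATION OF MAX-CUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burer, Monteiro and Zhang proved that a cut can be a local minimum of their rank-two relaxation of Max-Cut only if it is a maximum cut, and a local maximum only if it is a minimum cut. Every cut that is neither maximum nor minimum is a saddle point. We prove this theorem, for arbitrary real weights, by placing one cut in each coordinate of the plane. The relaxed objective then equals a weighted average of its values at the two cuts, and the theorem can be read off. The proof needs no Hessian, no second-order optimality condition and no characterization of maximum cuts. The statements about local extrema carry over to bisections in the constrained rank-two relaxation of Max-Bisection.

**Key words.** Max-Cut, Max-Bisection, rank-two relaxation, local minima, saddle points.

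**AMS subject classifications.** 90C26, 90C27, 90C30

## 1. Introduction.

A standard way to relax a binary quadratic program is to replace each sign by a unit vector. For Max-Cut on $n$ nodes, vectors in $\mathbb{R}^n$ give the semidefinite program (SDP) used by Goemans and Williamson [7]. Vectors in $\mathbb{R}^2$ give the smaller but nonconvex relaxation of Burer, Monteiro and Zhang [4], which also describes Ising machines built from coupled oscillators [5]. The main theorem of [4], Theorem 3.3 there, says that a cut which is locally optimal for this relaxation is globally optimal among cuts. It explains why their heuristic can profit from restarting a descent method near a suboptimal cut.

The proof in [4] computes the gradient and the Hessian of the objective and applies the second-order necessary condition. It then uses a separate lemma, proved by expanding a quadratic form: a cut is maximum exactly when each principal submatrix of its Hessian has a nonnegative entry sum. A related test of the Hessian on subsets of nodes is the negative cut condition of Mallada and Tang [10].

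Another proof comes from the theory of low-rank factorizations, where rank-deficient second-order critical points are shown to solve the SDP under regularity conditions that hold for Max-Cut [1, 2, 3, 9]. In the present case, one computes the Hessian at the cut, changes the signs of its rows and columns, recognizes a dual feasible slack matrix, and applies weak duality. This gives the additional conclusion that the cut solves the SDP, but it again rests on second-order analysis.

The closest earlier argument that we know is due to Erementchouk, Shukla and Mazumder [6, Theorem 2]. They prove the analogous saddle point statement for a piecewise linear objective by moving along a line from one cut to another. Their proof splits the objective into a cut value and a remainder, uses the homogeneity of that remainder, and identifies it with a difference of cut values by an algebraic expansion. They also note that the splitting has an analogue for the rank-two objective.

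Each of these arguments first computes the local variation of the objective and then relates it to the value of a competing cut. We avoid both computations by writing the competing cut directly into the second coordinate, which the given cut leaves unused. For cuts $\bar x,x\in\{-1,1\}^n$, the proof consists of evaluating the objective at the unit vectors

$$v_i=(\bar x_i\cos t,\; x_i\sin t)^T.$$

The ingredients have precedents. Perturbing an unused column of a factorization goes back at least to Burer and Monteiro [2], and Haeffele and Vidal [8] combine it with homogeneity in a general setting. Up to a common rotation and a change of parameter, our path is the line used in [6]. The contribution here is to parametrize that line so that the classification in [4] follows from a single inner product and a symmetry. No cited result is used in the proof.

Section 2 fixes notation and Section 3 proves the theorem. Section 4 treats Max-Bisection, and Section 5 contains closing remarks.

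## 2. Max-Cut and the Rank-Two Relaxation.

Let $w_{ij}$, $1\le i<j\le n$, be real edge weights of any sign, with $w_{ij}=0$ for absent edges. A binary cut $x\in\{-1,1\}^n$ has value

$$\gamma(x)=\frac12\sum_{i<j}w_{ij}-\frac12\,q(x),\qquad\text{where}\quad q(x)=\sum_{i<j}w_{ij}x_ix_j. \tag{2.1}$$

Thus the maximum cuts are the minimizers of $q$ on $\{-1,1\}^n$, and the minimum cuts are its maximizers.

For $\theta\in\mathbb{R}^n$, put $v_i=(\cos\theta_i,\sin\theta_i)^T$. The rank-two relaxation minimizes

$$f(\theta)=\sum_{i<j}w_{ij}\cos(\theta_i-\theta_j)=\sum_{i<j}w_{ij}\,v_i^Tv_j. \tag{2.2}$$

A *saddle point* of $f$ is a stationary point that is neither a local minimum nor a local maximum. Local extrema need not be strict.

Following [4], we call $\bar\theta\in\mathbb{R}^n$ a *cut* if all differences $\bar\theta_i-\bar\theta_j$ are integer multiples of $\pi$. The function $f$ is invariant under adding a common constant to all angles and under adding a multiple of $2\pi$ to any one angle. These translations preserve stationary points and local extrema, so we may and do take $\bar\theta\in\{0,\pi\}^n$. The associated binary cut, which is defined up to an immaterial overall sign, is then $\bar x_i=\cos\bar\theta_i$.

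## 3. The Classification of Cuts.

Let $\bar\theta$ be a cut. Since $f$ is even and the entries of $2\bar\theta$ are multiples of $2\pi$, we have $f(\bar\theta+h)=f(-\bar\theta-h)=f(\bar\theta-h)$ for all $h\in\mathbb{R}^n$. A differentiable function that is symmetric about a point has zero gradient there. This proves the following observation of [4].

**PROPOSITION 3.1.** *The gradient of $f$ vanishes at each cut.*

The next identity does the rest of the work.

**LEMMA 3.2.** *Let $\bar\theta$ be a cut with binary form $\bar x$, let $x\in\{-1,1\}^n$, and set $d_i=\bar x_ix_i$. Then, for all real $t$,*

$$f(\bar\theta+td)=q(\bar x)\cos^2t+q(x)\sin^2t. \tag{3.1}$$

*Proof.* Rotation through $\bar\theta_i\in\{0,\pi\}$ is multiplication by $\bar x_i$, and $d_i=\pm1$. The unit vector at angle $\bar\theta_i+td_i$ is therefore

$$v_i=\bar x_i(\cos t,\;d_i\sin t)^T=(\bar x_i\cos t,\;x_i\sin t)^T. \tag{3.2}$$

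Hence $v_i^Tv_j=\bar x_i\bar x_j\cos^2t+x_ix_j\sin^2t$. Multiply by $w_{ij}$ and sum over $i<j$. □

Geometrically, the nodes sit at the corners of a rectangle inscribed in the unit circle. Left versus right is the cut $\bar x$, and top versus bottom is the cut $x$. We can now prove the theorem of Burer, Monteiro and Zhang.

**THEOREM 3.3.** *For arbitrary real weights and every cut $\bar\theta$ with binary form $\bar x$, the following hold.*

(a) *If $f$ has a local minimum at $\bar\theta$, then $\bar x$ is a maximum cut.*

(b) *If $f$ has a local maximum at $\bar\theta$, then $\bar x$ is a minimum cut.*

(c) *If $\bar x$ is neither maximum nor minimum, then $f$ has a saddle point at $\bar\theta$.*

*Proof.* Take any $x\in\{-1,1\}^n$. By (3.1),

$$f(\bar\theta+td)-f(\bar\theta)=\big(q(x)-q(\bar x)\big)\sin^2t. \tag{3.3}$$

At a local minimum, the left side is nonnegative for small $t>0$, so $q(x)\ge q(\bar x)$. Since $x$ was arbitrary, this proves (a). Reversing the inequalities proves (b). Part (c) follows from (a), (b) and Proposition 3.1. □

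This completes the proof, and the rest of the section consists of remarks.

If $x$ is any better cut than $\bar x$, then (3.3) shows that $f$ decreases strictly along the whole segment $0\le t\le\pi/2$. By (3.2), the segment ends at an angular representation of $x$. So there is no barrier between a cut and any better cut.

The curvature information supplied by the original proof can also be recovered. Differentiating (3.3) twice at $t=0$ and using (2.1) gives

$$d^T\nabla^2f(\bar\theta)\,d=4\big(\gamma(\bar x)-\gamma(x)\big).$$

In case (c) there are both better and worse cuts $x$, so the Hessian is indefinite.

As pointed out in [4], the triangle with unit weights shows that the converse of (a) fails. The maximum cut $(0,\pi,\pi)$ has $f=-1$, whereas

$$f(0,\pi+t,\pi-t)=-1-2\cos t\,(1-\cos t)<-1\qquad\text{for }0<t<\pi/2.$$

Negating the weights gives a counterexample to the converse of (b).

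## 4. An Extension to Max-Bisection.

Let $n$ be even. A *bisection* is a binary cut $x$ with $\sum_ix_i=0$. The constrained rank-two relaxation of Max-Bisection in [4, Section 6] is

$$\min\ f(\theta)\qquad\text{s.t.}\qquad\sum_{i,j=1}^n\cos(\theta_i-\theta_j)=0. \tag{4.1}$$

The constraint function equals $\|\sum_iv_i\|^2$. Its gradient therefore vanishes at every feasible point, and the usual second-order conditions cannot be applied directly. Tang and Toh [11] handle the singular points of such low-rank partition models by computing tangent cones and second-order tangent sets. To compare one bisection with another, it is enough to observe that the path (3.2) stays feasible.

**PROPOSITION 4.1.** *Let $\bar\theta$ be a cut whose binary form $\bar x$ is a bisection. If $\bar\theta$ is a local minimum of $f$ on the feasible set of (4.1), then $\bar x$ is a maximum bisection. If it is a local maximum on that set, then $\bar x$ is a minimum bisection.*

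*Proof.* Let $x$ be any bisection. By (3.2),

$$\sum_iv_i=\Big(\cos t\sum_i\bar x_i,\ \ \sin t\sum_ix_i\Big)^T=0,$$

so $\bar\theta+td$ is feasible for all $t$. Taking $t>0$ small in (3.3) gives $q(x)\ge q(\bar x)$ in the first case and $q(x)\le q(\bar x)$ in the second. □

## 5. Concluding Remarks.

The classification holds because the plane has room for two cuts at once. The Gram matrix of the vectors (3.2) is $\cos^2t\,\bar x\bar x^T+\sin^2t\,xx^T$, so the rank-two relaxation contains the segment between any two cut matrices. The objective is linear on that segment, and a local comparison at one end is therefore a comparison with the other end.

The descent direction $d$ is built from a better cut, so the proof gives no method for finding one. Like the theorem itself, it says nothing about local minima of $f$ that are not cuts.
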